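\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\bm{R}}
\newcommand{\cov}{\operatorname{cov}}

\title{\bf Correlation structures for which the Prentice constraints suffice to generate binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated binary data are usually specified by marginal probabilities and a correlation matrix, and the specification is screened pair by pair with the Prentice constraints. Jiang et al.\ (2020) found that this screening is exact, for all marginals, under the non-negative exchangeable and decaying-product structures. We ask which other matrices have this property. Perfect correlations aside, the question reduces to matrices with off-diagonal entries $0<r_{ij}<1$. We prove that their entrywise powers $(r_{ij}^t)$ behave in one of three ways. If $-\log r_{ij}$ is a tree metric, the screening is exact for every $t>0$. If it is any other metric in which triangle equalities occur only at cut points, the screening fails for all small $t$ and is exact for all large $t$. Otherwise it is never exact. The main construction covers every non-negative matrix whose off-diagonal part $A$ has row sums at most $1/25$ and satisfies $(A^2)_{jk}\le A_{jk}/25$ for $j\ne k$. For such a matrix, in any dimension, it generates data exactly for all marginals allowed by the Prentice constraints, in quadratic time per vector after a polynomial-time setup. For positive matrices with bounded row sums, the condition on $A^2$ is necessary up to a logarithmic factor.
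\end{abstract}

\section{Introduction}

Simulation studies of longitudinal trials, clustered outcomes and genetic markers need binary vectors with unequal success probabilities and a prescribed correlation matrix. Often the matrix is held fixed, while the probabilities change from one subject to the next with the covariates. Not every combination is possible. Each pair of variables must have a non-negative $2\times2$ table, which gives the constraints of Prentice (1988). These are easy to check, but in general they do not guarantee that a joint distribution exists.

Chaganty and Joe (2006) studied when a given mean vector and a given matrix are compatible. Fontana and Semeraro (2018) and Huber and Mari\'c (2017) gave polyhedral descriptions, the latter for probabilities equal to $1/2$. Wong and Ben Chaouch (2026) decide compatibility in dimension $m$ by a linear program with $2^m$ unknowns. Faster methods work inside a particular family of distributions, such as thresholded normal vectors (Emrich and Piedmonte 1991), thresholded Poisson sums (Park et al.\ 1996) or linear conditional means (Qaqish 2003). Kuna et al.\ (2007) obtained sufficient conditions for existence that do not depend on the dimension. These are smallness conditions on the marginals and pair probabilities together, and in general they are stronger than the Prentice constraints.

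For a few structures nothing is needed beyond the pairwise check. A Markov chain does the job for AR(1) correlations (Qaqish 2003; Chaganty and Joe 2006). Jiang et al.\ (2020), extending the algorithms of Lunn and Davies (1998), proved that the Prentice constraints suffice for non-negative exchangeable and decaying-product matrices with arbitrary marginals. They remarked that this was unexpected, and that it fails for $K$-dependent matrices.

In this paper we treat their finding as a property of the matrix. We call a matrix \emph{Prentice-sufficient} if it can be realized with every mean vector that passes the pairwise check, and we ask which matrices these are. We know of no earlier treatment of this question. We obtain three results.

First, working structures usually contain all entrywise powers of their members, since taking a power only changes the strength of the correlation. Theorem~\ref{thm:main} sorts the matrices with off-diagonal entries in $(0,1)$ into three classes according to the behavior of their powers. In particular, all powers are Prentice-sufficient exactly when the correlations multiply along the paths of a tree. The two structures of Jiang et al.\ are the star and the path. The product rule for binary latent trees is classical (Pearl and Tarsi 1986; Zwiernik and Smith 2011), and the sufficiency of trees is a short step from it. Our contribution is the converse and the description of the other two classes.

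Second, trees are not the only examples. Tree matrices have at most $2m-3$ free parameters, but Theorem~\ref{thm:weak} gives a set of Prentice-sufficient matrices with non-empty interior. It is defined by two smallness conditions whose constants do not depend on $m$. Small correlations do not make this a perturbation of independence, because unequal marginals can force many exact relations $X_j\le X_k$ at once. The proof is an algorithm that respects all of them.

Third, Theorem~\ref{thm:conv} shows that for positive matrices with bounded row sums, the remaining smallness condition is necessary up to a logarithmic factor.

\section{Models and algorithms}

Let $m\ge2$, and let $\R=(r_{ij})$ be a symmetric $m\times m$ matrix with $r_{ii}=1$ and $|r_{ij}|<1$ for $i\ne j$. For $\bm p\in(0,1)^m$ put
\[
q_i=1-p_i,\qquad \sigma_i=\sqrt{p_iq_i},\qquad u_i=\sqrt{p_i/q_i},\qquad \theta_i=\log u_i .
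\]
A binary vector $\bm X$ with means $\bm p$ and correlation matrix $\R$ satisfies
\begin{equation}\label{cells}
EX_iX_j=\sigma_i\sigma_j(u_iu_j+r_{ij}),\qquad
P(X_i=1,X_j=0)=\sigma_i\sigma_j(u_i/u_j-r_{ij}).
\end{equation}
We call $\bm p$ \emph{admissible} if all four cells of every pair are non-negative, that is, if the Prentice constraints
\[
-\min\{u_iu_j,\ 1/(u_iu_j)\}\le r_{ij}\le\min\{u_i/u_j,\ u_j/u_i\}
\]
hold. The matrix is \emph{Prentice-sufficient}, or just \emph{sufficient}, if such an $\bm X$ exists for every admissible $\bm p$. The vector $(1/2,\dots,1/2)$ is always admissible, so a sufficient matrix is positive semidefinite.

When $r_{ij}>0$ we write $d_{ij}=-\log r_{ij}$. The constraint on the pair then reads $|\theta_i-\theta_j|\le d_{ij}$, and \eqref{cells} shows that
\begin{equation}\label{tight}
X_i\le X_j\ \text{almost surely}\iff r_{ij}=u_i/u_j\iff\theta_j-\theta_i=d_{ij}.
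\end{equation}

\subsection{Restrictions on sufficient matrices}

We first dispose of negative and zero correlations.

\begin{thm}\label{thm:metric}
Let $\R$ be sufficient. After some variables $X_i$ are recoded as $1-X_i$ and the indices are reordered, $\R$ is block diagonal with positive blocks, and $d$ is a metric on each block.
\end{thm}

\begin{proof}
Use the labels $\pm1,\dots,\pm m$, with $X_{-a}=1-X_a$, $\theta_{-a}=-\theta_a$ and $r_{-a,b}=r_{a,-b}=-r_{ab}$. Join distinct labels $a,b$ by an edge of length $d_{ab}$ when $r_{ab}>0$, and let $L$ be the shortest-path distance. The admissible vectors correspond to the odd functions $\theta$ that change along each edge by at most its length.

Suppose that $a$ and $-a$ lie in one component. Put $\theta_x=\{L(a,x)-L(-a,x)\}/2$ on this component and $\theta_x=0$ elsewhere. This is admissible, and $\theta_{-a}-\theta_a=L(a,-a)$. So \eqref{tight} applies to each edge of a shortest path from $a$ to $-a$. It gives $X_a\le1-X_a$, hence $X_a=0$, which is impossible.

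The components therefore come in opposite pairs. Keeping one from each pair recodes the variables so that all correlations are non-negative and vanish between components. Now fix $i$, and take $\theta_x=L(i,x)$ on its component and $0$ on the other kept components. As before, $X_i\le X_j$ for every $j$ in the component. By \eqref{tight}, $r_{ij}=e^{-L(i,j)}$, so $d=L$ there.
\end{proof}

Recoding preserves sufficiency. A block diagonal matrix is sufficient exactly when its blocks are, since a zero correlation imposes no constraint and the blocks can be generated independently. It is thus enough to study matrices with positive entries.

For a positive matrix, multiplying every $u_i$ by $\varepsilon$ preserves admissibility and the relations \eqref{tight}. Since $\sigma_i=u_i/(1+u_i^2)$, equation \eqref{cells} gives
\begin{equation}\label{rare}
EX_iX_j/(u_iu_j)\longrightarrow r_{ij}\qquad(\varepsilon\to0)
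\end{equation}
for all $i,j$, including $i=j$. The next two restrictions come from this limit.

\begin{thm}\label{thm:four}
Let $\R$ be positive and sufficient. If $i,j,k,l$ are distinct and $r_{ik}r_{jl}\ge r_{il}r_{jk}$, then
\begin{equation}\label{four}
r_{ij}+r_{ik}r_{jl}r_{kl}\ \ge\ r_{ik}r_{jk}+r_{il}r_{jl}.
\end{equation}
\end{thm}

\begin{proof}
Put $h=d_{ik}-d_{il}$ and $\theta_x=\log\varepsilon+\min\{d_{xk},\,h+d_{xl}\}$. This is admissible because $d$ is a metric. We have $|h|\le d_{kl}$, and the hypothesis says that $h+d_{jl}\le d_{jk}$. So $\theta-\log\varepsilon$ takes the values $0$, $h$, $d_{ik}$, $h+d_{jl}$ at $k,l,i,j$ respectively. Hence $u_k=r_{ik}u_i$ and $u_l=r_{jl}u_j$, which force $X_k\le X_i$ and $X_l\le X_j$. It follows that
\[
E(X_i-X_k)(X_j-X_l)\ge0 .
\]
Divide by $u_iu_j$ and apply \eqref{rare}.
\end{proof}

The last display is a boundary case of the pentagonal inequality (Deza and Laurent 1997). Our third restriction involves all the variables at once.

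\begin{thm}\label{thm:conv}
Let $\R$ be positive and sufficient, with largest eigenvalue $\Lambda$, and let $j\ne k$. Then
\begin{equation}\label{level}
\sum_{l=1}^m\min\{r_{lj},\,s\,r_{lk}\}^2\le\Lambda\,s\,r_{jk}\qquad\text{for } r_{jk}\le s\le 1/r_{jk},
\end{equation}
and consequently
\begin{equation}\label{conv}
\sum_{l=1}^m r_{jl}r_{lk}\le\Lambda\,\{1+2\log(1/r_{jk})\}\,r_{jk}.
\end{equation}
\end{thm}

\begin{proof}
Take the admissible marginals $u_l=\varepsilon\max\{r_{lj},sr_{lk}\}$, so that $u_j=\varepsilon$ and $u_k=\varepsilon s$. Put $v_l=\min\{r_{lj},sr_{lk}\}$. If $r_{lj}\ge sr_{lk}$, then $X_l\le X_j$ and $X_lX_jX_k=X_lX_k$. Otherwise $X_l\le X_k$ and $X_lX_jX_k=X_lX_j$. In both cases \eqref{rare} gives $EX_lX_jX_k/(\varepsilon u_l)\to v_l$. With $V=\sum_lv_lX_l/u_l$ we obtain
\[
\varepsilon^{-1}EVX_jX_k\to\|v\|^2,\qquad EV^2\to v'\R v\le\Lambda\|v\|^2,\qquad\varepsilon^{-2}EX_jX_k\to sr_{jk}.
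\]
The Cauchy--Schwarz inequality now gives \eqref{level}.

Write $s=e^x$ and $x_l=\log(r_{lj}/r_{lk})$, so that $|x_l|\le d_{jk}$. After division by $s$, inequality \eqref{level} becomes $\sum_lr_{jl}r_{lk}e^{-|x-x_l|}\le\Lambda r_{jk}$. Integrate over $|x|\le d_{jk}$. Each exponential has integral at least $1-e^{-2d_{jk}}\ge2d_{jk}/(1+2d_{jk})$, and \eqref{conv} follows.
\end{proof}

Recall that $\Lambda$ is at most the largest row sum of $\R$.

\subsection{Tree correlation structure}

We call $d$ a \emph{tree metric} if the indices are some of the vertices of a tree with positive edge lengths and $d$ is the distance along the tree. By a theorem of Buneman (1974), a finite metric has this form if and only if
\begin{equation}\label{buneman}
d_{ij}+d_{kl}\le\max\{d_{ik}+d_{jl},\ d_{il}+d_{jk}\}\qquad\text{for all distinct } i,j,k,l.
\end{equation}
Two operations preserve sufficiency. We write $\R_I$ for the principal submatrix on an index set $I$.

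\begin{lem}\label{lem:glue}
Let $\R$ be positive.
\begin{enumerate}
\item[(i)] If $\R$ is sufficient, so is every $\R_I$.
\item[(ii)] Let $I\cup J=\{1,\dots,m\}$ and $I\cap J=\{k\}$, and suppose that $r_{ij}=r_{ik}r_{kj}$ for all $i\in I$, $j\in J$. If $\R_I$ and $\R_J$ are sufficient, so is $\R$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $d$ is a metric, an admissible $\theta$ on $I$ has the admissible extension $\theta_x=\min_{i\in I}(\theta_i+d_{ix})$. This is the formula of McShane (1934).

(ii) Generate $X_k$, and then generate the two subvectors independently given $X_k$. Every function of a binary variable is affine, so
\begin{equation}\label{regress}
E(X_i\mid X_k)=p_i+r_{ik}\sigma_i(X_k-p_k)/\sigma_k .
\end{equation}
Hence $X_i$ and $X_j$ have correlation $r_{ik}r_{kj}$ for $i\in I$, $j\in J$.
\end{proof}

\begin{algorithm}[H]
\caption{Binary data under a tree correlation structure.}\label{alg:tree}
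{\bf Input:} A rooted tree representing $d$, and an admissible $\bm p$\\
{\bf Output:} $X_1,\dots,X_m$
\begin{algorithmic}[1]
\State For every vertex $v$, set $\theta_v=\min_{i\le m}(\theta_i+d_{iv})$ and $p_v=1/(1+e^{-2\theta_v})$
\State At the root $v$, draw $X_v\sim Bern(p_v)$
\For{each other vertex $w$, after its parent $v$}
\State Draw $X_w\sim Bern\big(p_w+e^{-d_{vw}}\sigma_w(X_v-p_v)/\sigma_v\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:tree}
If $d$ is a tree metric, Algorithm~\ref{alg:tree} realizes $\R$ with every admissible $\bm p$.
\end{thm}

\begin{proof}
Line 1 keeps the given marginals and makes every edge admissible. By \eqref{regress}, line 4 then uses the conditional probabilities of a valid $2\times2$ table. Each new vertex is attached as in Lemma~\ref{lem:glue}(ii), so correlations multiply along paths.
\end{proof}

The exchangeable algorithm of Jiang et al.\ also extends $\theta$ to a hidden vertex. Their latent probability corresponds to the value $(\min_i\theta_i+\max_i\theta_i)/2$ at the center of a star.

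\subsection{Weakly coupled correlation structure}

We call $\R$ \emph{weakly coupled} if its entries are non-negative and
\begin{equation}\label{W}
\sum_{l\ne j}r_{jl}\le\frac1{25}\quad\text{for all }j,\qquad\quad
\sum_{l\ne j,k}r_{jl}r_{lk}\le\frac{r_{jk}}{25}\quad\text{for all }j\ne k .
\end{equation}
Throughout this subsection $\R$ is weakly coupled and $\bm p$ is admissible. We number the variables so that $\sigma_1\le\dots\le\sigma_m$, and put
\[
c_{jk}=r_{jk}\sigma_j\sigma_k,\qquad \tau_{jk}=\frac{c_{jk}}{p_jq_k}=\frac{r_{jk}u_k}{u_j}\in[0,1].
\]
In particular $\tau_{jj}=1$. The target value of $P(X_j=1,X_k=0)$ is $p_jq_k(1-\tau_{jk})$, so $\tau_{jk}$ measures how nearly $X_j=1$ must imply $X_k=1$. We draw an arrow $j\to k$ when $j\ne k$ and $\tau_{jk}>4/5$. By \eqref{W},
\begin{equation}\label{tau}
\sum_{l\ne j,k}\tau_{jl}\tau_{lk}\le\tau_{jk}/25\qquad(j\ne k).
\end{equation}
Together with $\tau_{jl}\tau_{lj}=r_{jl}^2$, this shows that \emph{no index has both an incoming and an outgoing arrow}.

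The algorithm has one stage for each variable. With a suitable probability, stage $i$ writes the rarer value of $X_i$ into $X_i$ and into a random set of later variables. A value once written is never changed, as in the dead leaves model of Matheron (1968). The random sets are closed under the arrows. This keeps an early stage from spoiling a nearly forced implication between two later variables.

Call stage $i$ a \emph{1-stage} if $p_i\le1/2$ and a \emph{0-stage} otherwise. We give all formulas for 1-stages. A 0-stage is the same procedure applied to $\bm1-\bm X$: exchange $0$ with $1$, $p$ with $q$ and $\hat p$ with $\hat q$, and reverse the arrows. For $k>i$ let
\[
N_{ik}=\{k\}\cup\{l>i:\ l\to k\}.
\]
All Bernoulli draws below are independent.

\begin{algorithm}[H]
\caption{Binary data under a weakly coupled correlation structure.}\label{alg:weak}
{\bf Input:} A weakly coupled $\R$, and an admissible $\bm p$ with $\sigma_1\le\dots\le\sigma_m$\\
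{\bf Output:} $X_1,\dots,X_m$
\begin{algorithmic}[1]
\State Leave every $X_j$ unassigned; set $\hat p_j=p_j$, $\hat q_j=q_j$, $f_{jk}=1$, $C_{jk}=0$
\For{$i=1,\dots,m$ (written for a 1-stage)}
\State $w_{ik}=\dfrac{c_{ik}-C_{ik}}{f_{ik}\hat p_i\hat q_k}$ and $\pi_{ik}=\dfrac{w_{ik}}{\hat q_i+\hat p_iw_{ik}}$ for $k>i$
\State $\alpha_{ik}=1-(1-\pi_{ik})\big/\prod_{l\in N_{ik}\setminus\{k\}}(1-\pi_{il})$ for $k>i$
\State Draw $Y_i\sim Bern(\hat p_i)$, and $U_{il}\sim Bern(\alpha_{il})$ for $l>i$
\State $S_i=\{k>i:\ Y_iU_{il}=1\text{ for some }l\in N_{ik}\}$
\State If $X_i$ is unassigned, set $X_i=Y_i$
\State Set $X_k=1$ for every unassigned $X_k$ with $k\in S_i$
\State $g_{jk}=\hat q_i+\hat p_i\prod_{l\in N_{ij}\cup N_{ik}}(1-\alpha_{il})$ for $j,k>i$
\State $\hat q_j\gets\hat q_j/g_{jj}$ and then $\hat p_j\gets1-\hat q_j$, for $j>i$
\State $C_{jk}\gets C_{jk}+f_{jk}\hat q_j\hat q_k(g_{jk}-g_{jj}g_{kk})$ for distinct $j,k>i$
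\State $f_{jk}\gets f_{jk}g_{jk}$ for $j,k>i$
\EndFor
\end{algorithmic}
\end{algorithm}

The parameters do not depend on the draws. Call stage $i$ \emph{valid} if $0<\hat p_i<1$, its denominators are positive, and every $\alpha_{ik}$ lies in $[0,1]$. We first show that valid stages give the right moments, and then that all stages are valid.

\begin{thm}\label{thm:correct}
If every stage is valid, the output of Algorithm~\ref{alg:weak} has means $\bm p$ and correlation matrix $\R$.
\end{thm}

\begin{proof}
Consider a 1-stage $i$. If $l>i$ has an outgoing arrow, it has no incoming one, so $N_{il}=\{l\}$ and $\alpha_{il}=\pi_{il}$. Line 4 therefore gives $P(k\in S_i\mid Y_i=1)=\pi_{ik}$. Put $\beta_{ik}=P(k\in S_i)=\hat p_i\pi_{ik}$. By line 3,
\begin{equation}\label{odds}
\frac{\beta_{ik}}{1-\beta_{ik}}=\frac{\hat p_iw_{ik}}{\hat q_i}=\frac{c_{ik}-C_{ik}}{f_{ik}\hat q_i\hat q_k}.
\end{equation}
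Also $g_{jk}=P(j\notin S_i,\,k\notin S_i)$, and in particular $g_{jj}=1-\beta_{ij}$. The sets $S_h$ are independent. Hence, at the start of stage $i$ and for $j,k\ge i$, the number $f_{jk}$ is the probability that $X_j$ and $X_k$ are both unassigned.

Between stages, let $M_j=X_j$ if $X_j$ is assigned and $M_j=\hat p_j$ otherwise. Write $I_j$ for the indicator of $j\in S_i$, and $\hat q_j'=\hat q_j/(1-\beta_{ij})$ for the updated value. If $X_j$ is unassigned at the start of stage $i$, the stage changes $M_j$ by
\[
\hat q_j'(I_j-\beta_{ij})\quad\text{for }j>i,\qquad\quad Y_i-\hat p_i\quad\text{for }j=i .
\]
Otherwise $M_j$ does not change. A 0-stage acts in the same way on $1-M_j$. So each $M_j$ is a martingale that starts at $p_j$ and equals $X_j$ once stage $j$ is over. In particular $EX_j=p_j$.

The covariance of two of these martingales is the sum of the covariances of their increments. Since $\cov(I_j,I_k)=g_{jk}-g_{jj}g_{kk}$, line 11 maintains $C_{jk}=\cov(M_j,M_k)$. Finally, let $k>i$, and note that $\cov(Y_i,I_k)=\hat q_i\beta_{ik}$. With all parameters taken at the start of stage $i$, equation \eqref{odds} gives
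\[
\cov(X_i,X_k)=C_{ik}+f_{ik}\frac{\hat q_k}{1-\beta_{ik}}\,\hat q_i\beta_{ik}=c_{ik}.\qedhere
\]
\end{proof}

The descriptions of $f_{jk}$, $M_j$ and $C_{jk}$ at the start of stage $i$ need only the validity of the earlier stages. We may therefore use them in an induction.

\begin{thm}\label{thm:weak}
If $\R$ is weakly coupled and $\bm p$ is admissible, every stage of Algorithm~\ref{alg:weak} is valid. Hence every weakly coupled matrix is Prentice-sufficient.
\end{thm}

\begin{proof}
We show by induction that each stage $h$ is valid and satisfies
\begin{equation}\label{ind}
\mu_h\ge0.9\,p_h,\qquad \beta_{hj}\le\frac{c_{hj}}{0.81\,q_hq_j}\quad(j>h),
\end{equation}
where $\mu_h$ is the value of $\hat p_h$ at stage $h$. As always, $p$ and $q$ are exchanged for a 0-stage. Assume this for all $h<i$.

\medskip\noindent\emph{Step 1: variables are seldom assigned early.}
At a 1-stage $h<i$ we have $q_h\ge1/2$, and $c_{hj}\le r_{hj}p_jq_j$ for $j>h$ because $\sigma_h\le\sigma_j$. So $\beta_{hj}\le2r_{hj}p_j/0.81$. By \eqref{W} and symmetry, for every $j$,
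\begin{equation}\label{budget}
\sum_{\text{1-stages }h<\min(i,j)}\beta_{hj}\le\frac{p_j}{10},\qquad
\sum_{\text{0-stages }h<\min(i,j)}\beta_{hj}\le\frac{q_j}{10}.
\end{equation}
Since $EM_j=p_j$, the product $f_{jj}\hat p_j$ equals $p_j$ minus the probability that $X_j$ has already been set to $1$. The same holds with $q$ and $0$. Thus at the start of each stage $h\le i$, and for $j\ge h$,
\begin{equation}\label{hat}
0.9p_j\le f_{jj}\hat p_j\le p_j,\qquad0.9q_j\le f_{jj}\hat q_j\le q_j,\qquad0.9\le f_{jj}\le1 .
\end{equation}
At a completed stage $h$, the product over $N_{hj}\cup N_{hk}$ in line 9 is at least $(1-\pi_{hj})(1-\pi_{hk})$. This gives
\[
g_{jk}-g_{jj}g_{kk}\ge\mu_h(1-\mu_h)\pi_{hj}\pi_{hk}\ge0 .
\]
So at the start of stage $i$ we have $f_{jk}\ge f_{jj}f_{kk}$ and $C_{jk}\ge0$ for distinct $j,k\ge i$.

\medskip\noindent\emph{Step 2: earlier stages do not create too much covariance.}
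We claim that
\begin{equation}\label{C}
C_{jk}\le0.6\,c_{jk}\qquad\text{for distinct }j,k\ge i .
\end{equation}
By \eqref{hat}, a 1-stage $h<i$ adds at most $(q_jq_k/0.81)\,P(j,k\in S_h)$ to $C_{jk}$. Suppose that $j,k\in S_h$. Then $Y_h=1$. Moreover, either $U_{hl}=1$ for some $l\in N_{hj}\cap N_{hk}$, or this happens in each of the disjoint sets $N_{hj}\setminus N_{hk}$ and $N_{hk}\setminus N_{hj}$. Since $\alpha_{hl}\le\pi_{hl}$,
\begin{equation}\label{split}
P(j,k\in S_h)\le\frac{\beta_{hj}\beta_{hk}}{\mu_h}+\sum_{l\in N_{hj}\cap N_{hk}}\beta_{hl}.
\end{equation}
By \eqref{ind}, the first term contributes at most
\[
\frac{c_{hj}c_{hk}}{0.9^7p_hq_h^2}=\frac{r_{hj}r_{hk}\sigma_j\sigma_k}{0.9^7q_h}\le4.2\,r_{hj}r_{hk}\sigma_j\sigma_k .
\]
The final bound also holds for 0-stages. By \eqref{W}, these contributions total at most $0.168\,c_{jk}$.

For the second term in \eqref{split}, fix $l$ and sum over the 1-stages first. An index $l$ can occur only if $\tau_{lj},\tau_{lk}>4/5$; this allows $l=j$ and $l=k$. By \eqref{budget}, its contribution is at most
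\[
\frac{p_lq_jq_k}{8.1}\le\frac{25}{16}\cdot\frac{p_lq_jq_k\,\tau_{lj}\tau_{lk}}{8.1}\le0.2\,q_l\,r_{lj}r_{lk}\sigma_j\sigma_k ,
\]
where we used $p_lq_jq_k\tau_{lj}\tau_{lk}=q_lr_{lj}r_{lk}\sigma_j\sigma_k$. The 0-stages give the same final bound with $p_l$ in place of $q_l$. Since $\sum_{l=1}^mr_{lj}r_{lk}\le2.04\,r_{jk}$, these contributions total at most $0.408\,c_{jk}$. This proves \eqref{C}.

\medskip\noindent\emph{Step 3: $0\le w_{ik}\le1$.}
By symmetry we may assume that stage $i$ is a 1-stage. By \eqref{hat}, $0.9p_i\le\hat p_i<1$. For $k>i$, the bounds $f_{ii}f_{kk}\le f_{ik}\le f_{ii}$ and \eqref{hat} give
\[
0.81\,p_iq_k\le f_{ik}\hat p_i\hat q_k\le p_iq_k/0.9 .
\]
Together with $0\le C_{ik}\le0.6c_{ik}$, this yields
\begin{equation}\label{w}
0.36\,\tau_{ik}\le w_{ik}\le\tau_{ik}/0.81 .
\end{equation}
If there is no arrow $i\to k$, then $\tau_{ik}\le0.8$ and so $w_{ik}<1$.

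If $i\to k$, estimates are not enough, and we use an identity. The index $i$ has no incoming arrow, so at every earlier 1-stage $N_{hi}=\{i\}\subset N_{hk}$. Thus $i\in S_h$ implies $k\in S_h$. Likewise, at every earlier 0-stage, $k\in S_h$ implies $i\in S_h$. So if an earlier stage assigns either variable, the first one to do so sets $X_k=1$ or sets $X_i=0$. At the start of stage $i$, the product $M_i(1-M_k)$ therefore vanishes unless both variables are unassigned. Taking expectations,
\[
p_iq_k-C_{ik}=f_{ik}\hat p_i\hat q_k,\qquad\text{so}\qquad
1-w_{ik}=\frac{p_iq_k-c_{ik}}{f_{ik}\hat p_i\hat q_k}.
\]
The numerator is non-negative by the Prentice constraint on the pair $(i,k)$.

\medskip\noindent\emph{Step 4: $0\le\alpha_{ik}\le1$.}
Step 3 gives $w_{ik}\le\pi_{ik}\le1$. By \eqref{odds} and Step 1,
\[
\beta_{ik}\le\frac{c_{ik}}{(f_{ii}\hat q_i)(f_{kk}\hat q_k)}\le\frac{c_{ik}}{0.81\,q_iq_k},
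\]
which completes \eqref{ind} for stage $i$. It also gives $\pi_{il}=\beta_{il}/\hat p_i\le\tau_{il}/(0.729\,q_i)\le2.75\,\tau_{il}$ for all $l>i$. By \eqref{tau},
\[
\sum_{l\in N_{ik}\setminus\{k\}}\pi_{il}\le2.75\cdot\frac54\sum_{l\ne i,k}\tau_{il}\tau_{lk}\le0.14\,\tau_{ik}.
\]
This is less than $1$, and by \eqref{w} it is at most $\pi_{ik}$. Since $\prod(1-\pi_{il})\ge1-\sum\pi_{il}$, the product in line 4 is positive and at least $1-\pi_{ik}$. So $0\le\alpha_{ik}\le1$, and stage $i$ is valid.
\end{proof}

\subsection{General correlation matrices}

For a positive $\R$ and $t>0$, write $\R^{(t)}=(r_{ij}^t)$. We say that $d$ has the \emph{cut property} if it is a metric and, whenever $d_{ij}=d_{ik}+d_{kj}$ for distinct $i,j,k$, every index $l$ satisfies
\[
d_{il}=d_{ik}+d_{kl}\qquad\text{or}\qquad d_{jl}=d_{jk}+d_{kl}.
\]
As the proof below shows, such an index $k$ is a cut point: it splits the indices into two parts, and all distances between the parts pass through $k$. Tree metrics have the cut property, and so do metrics whose triangle inequalities are all strict. The same condition on equalities appears in Johnson and Smith's (2007) description of the matrices whose large entrywise powers are inverse $M$-matrices.

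Let $D=\max d_{ij}$. Let $\gamma$ be the smallest positive number among the distances $d_{jk}$ and the excesses $d_{jl}+d_{lk}-d_{jk}$. If \eqref{buneman} fails, let $\Delta>0$ be the largest amount by which its left side exceeds its right side.

\begin{thm}\label{thm:main}
Suppose that $0<r_{ij}<1$ for all $i\ne j$.
\begin{enumerate}
\item[(a)] If $d$ is a tree metric, $\R^{(t)}$ is Prentice-sufficient for every $t>0$.
\item[(b)] If $d$ has the cut property but is not a tree metric, $\R^{(t)}$ is not Prentice-sufficient for $0<t<\Delta/(5D^2)$, and it is Prentice-sufficient for $t\ge\gamma^{-1}\log(25m)$.
\item[(c)] If $d$ does not have the cut property, $\R^{(t)}$ is not Prentice-sufficient for any $t>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Taking a power replaces $d$ by $td$, which does not change the case. So (a) is Theorem~\ref{thm:tree}.

For (c), it is enough to show that a positive sufficient matrix has the cut property. By Theorem~\ref{thm:metric}, $d$ is a metric. Let $r_{ij}=r_{ik}r_{kj}$, and let $l$ be a fourth index, the condition being trivial otherwise. Exchanging $i$ and $j$ if necessary, we have $r_{ik}r_{jl}\ge r_{il}r_{jk}$. Then \eqref{four} reduces to $r_{ik}r_{kl}\ge r_{il}$. With the triangle inequality, this gives $d_{il}=d_{ik}+d_{kl}$.

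For the first half of (b), take a quadruple attaining $\Delta$, labeled so that $d_{ik}+d_{jl}\le d_{il}+d_{jk}$. Use $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$. For $\R^{(t)}$, the left side of \eqref{four} minus the right side is at most
\[
-t(d_{ij}+d_{kl}-d_{il}-d_{jk})+\tfrac12t^2(D^2+9D^2)=-t\Delta+5t^2D^2 .
\]
This is negative for $0<t<\Delta/(5D^2)$, so Theorem~\ref{thm:four} excludes sufficiency.

For the second half, let $t\ge\gamma^{-1}\log(25m)$. We show by induction on $|H|$ that $\R^{(t)}_H$ is sufficient for every index set $H$. Suppose first that all triangle inequalities between distinct members of $H$ are strict. Then, for distinct $j,k,l\in H$, both $r_{jl}^t$ and $(r_{jl}r_{lk}/r_{jk})^t$ are at most $e^{-t\gamma}\le1/(25m)$. So \eqref{W} holds, and Theorem~\ref{thm:weak} applies.

Otherwise $d_{ij}=d_{ik}+d_{kj}$ for some distinct $i,j,k\in H$. Put
\[
J=\{y\in H:\ d_{iy}=d_{ik}+d_{ky}\},\qquad I=(H\setminus J)\cup\{k\}.
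\]
Then $I\cap J=\{k\}$, and both sets are smaller than $H$, since $i\notin J$ and $j\notin I$. Take $x\in I\setminus\{k\}$ and $y\in J\setminus\{k\}$. Apply the cut property to the equality $d_{iy}=d_{ik}+d_{ky}$ and the index $x$. As $x\notin J$, it gives $d_{xy}=d_{xk}+d_{ky}$. Lemma~\ref{lem:glue}(ii) completes the induction.
\end{proof}

\section{Performance}

This section describes the reach and the cost of the algorithms. The statements are analytic, and we report no simulations.

\subsection{Range of applicability}

\paragraph{Common structures.}
Case (a) contains the one-factor structure $r_{ij}=a_ia_j$ and the AR(1) structure with a nugget, $r_{ij}=a\rho^{|i-j|}$, for parameters in $(0,1)$. The first is a star. The second is a path with an edge hanging from each vertex. Case (a) also contains positive nested exchangeable structures of any depth, provided that correlations decrease toward coarser levels.

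A $K$-dependent matrix with $m\ge K+2$ and non-zero lag-one correlations is never sufficient, by Theorem~\ref{thm:metric}. Nor is a Kronecker product of two positive matrices of order at least two, because the corners of a $2\times2$ grid violate the cut property. In particular, the product of an exchangeable and an AR(1) matrix fails although each factor is sufficient.

Such failures need not involve rare events. On a $2\times2$ grid, let adjacent corners have correlation $2/3$ and opposite corners $4/9$. Give one diagonal the means $0.6$ and the other $0.4$. These means are admissible, and by \eqref{tight} both low variables lie below both high ones. Yet at least one low variable would equal $1$ with probability $8/15$, while both high ones would equal $1$ with probability only $7/15$.

The damped exponential structure $r_{jk}=\rho^{|j-k|^\kappa}$ of Mu\~noz et al.\ (1992) joins the exchangeable structure ($\kappa=0$) to AR(1) ($\kappa=1$). It behaves differently from both.

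\begin{cor}
For each $0<\kappa<1$ there are $\rho_0,\rho_1\in(0,1)$ with the following property. The damped exponential matrix is Prentice-sufficient for every $m$ if $0<\rho\le\rho_0$, and for no $m\ge4$ if $\rho_1<\rho<1$.
\end{cor}

\begin{proof}
For $1\le x\le y$, concavity gives $x^\kappa+y^\kappa-(x+y)^\kappa\ge(2-2^\kappa)x^\kappa$. Hence $r_{jl}r_{lk}/r_{jk}\le\rho^{(2-2^\kappa)n^\kappa}$, where $n=\min\{|j-l|,|k-l|\}$. Each $n\ge1$ arises from at most four indices $l$. So the first sum in \eqref{W}, and the second divided by $r_{jk}$, are at most $4\sum_{n\ge1}\rho^{(2-2^\kappa)n^\kappa}$. This tends to $0$ with $\rho$, and Theorem~\ref{thm:weak} applies.

On the first four indices \eqref{buneman} fails, since $2\cdot2^\kappa>\max\{2,\,1+3^\kappa\}$. Theorem~\ref{thm:main} and Lemma~\ref{lem:glue}(i) give the second claim.
\end{proof}

\paragraph{Sharpness.}
Let $m\ge100$, let $d_{12}=3/2$, and let all other distances equal $1$. Then $\gamma=1/2$. At $t=\gamma^{-1}\log(m/2)$ the $(1,2)$ correlation is $(2/m)^3$, the others are $(2/m)^2$, and $\Lambda\le1+4/m$. Inequality \eqref{level} for the pair $(1,2)$ with $s=1$ would require $2-4/m\le1+4/m$, which is false. So the number $25m$ in Theorem~\ref{thm:main}(b) cannot be replaced by $m/2$.

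In this example every principal submatrix of order at most $m/50$ is sufficient, by the same theorem. Thus sufficiency of a single matrix cannot be tested on submatrices of bounded order, although its case in Theorem~\ref{thm:main} is decided by quadruples.

The logarithm in \eqref{conv} cannot be removed either. For AR(1) matrices, which are sufficient, $\Lambda\le(1+\rho)/(1-\rho)$ while $\sum_lr_{jl}r_{lk}\ge(|j-k|+1)r_{jk}$.

\paragraph{Earlier generators.}
Let $\R$ be any positive weakly coupled matrix with $m\ge3$. For equal means $p$, the general algorithm of Jiang et al.\ (their Algorithm 5) needs
\[
p\prod_{l\ne j}\{1+r_{jl}(1-p)/p\}\le1\qquad\text{for all }j .
\]
This is also the condition in Theorem 5.1 of Kuna et al.\ (2007), and it fails for all small $p$.

Normal thresholding fails for the admissible choice $\theta_j=d_{1j}$. The relations $X_1\le X_j$ force all latent correlations to equal one. Then $X_2$ and $X_3$ would be nested, which \eqref{tight} and the strict triangle inequalities rule out. Algorithm~\ref{alg:weak} handles both cases exactly.

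\subsection{Computational efficiency}

We count arithmetic operations and Bernoulli draws. The tree in Algorithm~\ref{alg:tree} can be taken to have fewer than $2m$ vertices. Given the tree, line 1 needs one upward and one downward pass, so the total cost is $O(m)$.

The parameters of Algorithm~\ref{alg:weak} are computed once for each $\bm p$, in $O(m^4)$ operations and $O(m^2)$ storage. No equation is solved numerically. Each vector then needs $O(m^2)$ draws. The arrows at an index have to be followed at most once for each type of stage, since afterwards all their endpoints are assigned. The cost per vector is therefore $O(m^2)$, the same order as for the general algorithm of Jiang et al.

\section{Discussion and conclusions}

The Prentice constraints can suffice for two different reasons. Correlations may multiply along a tree, as in the structures of Jiang et al., and then their strength does not matter. Or the correlations may be weak, with each one dominating the total of the indirect correlations through third variables. Theorem~\ref{thm:main} shows that for positive matrices the first mechanism is the only one at small powers. At large powers, every sufficient matrix is obtained by gluing weakly coupled pieces at single variables.

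The first of these statements has a counterpart in metric geometry. Godard (2010) proved that the Lipschitz-free space of a metric space embeds isometrically in an $L_1$ space exactly when the metric space is a subset of a real tree. We do not use that result.

Several questions remain. In case (b) we do not decide the powers between the two bounds, and we do not know whether there is a single threshold. The constant $1/25$ has not been optimized, and it confines the guarantee for Algorithm~\ref{alg:weak} to small correlations. A logarithmic gap separates \eqref{W} from \eqref{conv}, and the AR(1) example shows that a criterion closing it must also account for trees. Finally, a matrix that is not Prentice-sufficient may still be realizable for the particular marginals of a given study. For such a matrix, the pairwise check alone does not settle the matter.

\section*{References}
\begingroup
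\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Buneman, P. (1974). A note on the metric properties of trees. \emph{Journal of Combinatorial Theory B} 17, 48--50.

Chaganty, N. R. and Joe, H. (2006). Range of correlation matrices for dependent Bernoulli random variables. \emph{Biometrika} 93, 197--206.

Deza, M. M. and Laurent, M. (1997). \emph{Geometry of Cuts and Metrics}. Springer.

Emrich, L. J. and Piedmonte, M. R. (1991). A method for generating high-dimensional multivariate binary variates. \emph{The American Statistician} 45, 302--304.

Fontana, R. and Semeraro, P. (2018). Representation of multivariate Bernoulli distributions with a given set of specified moments. \emph{Journal of Multivariate Analysis} 168, 290--303.

Godard, A. (2010). Tree metrics and their Lipschitz-free spaces. \emph{Proceedings of the American Mathematical Society} 138, 4311--4320.

Huber, M. and Mari\'c, N. (2017). Bernoulli correlations and cut polytopes. arXiv:1706.06182.

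Jiang, W., Song, S., Hou, L. and Zhao, H. (2020). A set of efficient methods to generate high-dimensional binary data with specified correlation structures. arXiv preprint, July 2020.

Johnson, C. R. and Smith, R. L. (2007). Path product matrices and eventually inverse $M$-matrices. \emph{SIAM Journal on Matrix Analysis and Applications} 29, 370--376.

Kuna, T., Lebowitz, J. L. and Speer, E. R. (2007). Realizability of point processes. \emph{Journal of Statistical Physics} 129, 417--439. arXiv:math-ph/0612075.

Lunn, A. D. and Davies, S. J. (1998). A note on generating correlated binary variables. \emph{Biometrika} 85, 487--490.

Matheron, G. (1968). Sch\'ema bool\'een s\'equentiel de partition al\'eatoire. Technical report, Centre de Morphologie Math\'ematique, Fontainebleau.

McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society} 40, 837--842.

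Mu\~noz, A., Carey, V., Schouten, J. P., Segal, M. and Rosner, B. (1992). A parametric family of correlation structures for the analysis of longitudinal data. \emph{Biometrics} 48, 733--742.

Park, C. G., Park, T. and Shin, D. W. (1996). A simple method for generating correlated binary variates. \emph{The American Statistician} 50, 306--310.

Pearl, J. and Tarsi, M. (1986). Structuring causal trees. \emph{Journal of Complexity} 2, 60--77.

Prentice, R. L. (1988). Correlated binary regression with covariates specific to each binary observation. \emph{Biometrics} 44, 1033--1048.

Qaqish, B. F. (2003). A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. \emph{Biometrika} 90, 455--463.

Wong, C. H. and Ben Chaouch, Z. (2026). A practical guide to simulating correlated binary outcomes. arXiv:2607.16801.

Zwiernik, P. and Smith, J. Q. (2011). Implicit inequality constraints in a binary tree model. \emph{Electronic Journal of Statistics} 5, 1276--1312. arXiv:0904.1980.

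\endgroup
\end{document}
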